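# Count the Exposed Neighbors: Minimax Debiased Learning under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback in a recommender system is observed selectively, and it may depend on which other user-item pairs were exposed. Li et al. (2024) introduced an ideal loss for this setting and proved a generalization bound for kernel-smoothed estimators. Their bound decays as $n^{-1/3}$ for a parametric class, and its proof treats the $n$ pairs as independent, although neighbors share exposures. We remove both the bandwidth and the independence between pairs. The main tool is a new Bernstein inequality governed by the number of *exposed* neighbors instead of the degree of the network. For exposure probability $p$, degree $k$, imputation error $\varepsilon$ and bounded overlap, our learner has expected excess loss of order $(p^{-1/2}+\varepsilon\sqrt k)(\mathcal R(\mathcal F)+n^{-1/2})$, where $\mathcal R(\mathcal F)$ is the Rademacher complexity. This holds for every hypothesis class, network and treatment representation, with no logarithmic factor. Thus the costs of selection bias and interference add, whereas existing inequalities for networked data multiply them. We prove a matching minimax lower bound. We also show that matrix factorization can be impossible to learn under row-and-column count interference.

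## 1 Introduction

Inverse propensity scoring (IPS) and doubly robust (DR) learning are the standard corrections for selection bias in recommendation (Schnabel et al., 2016; Wang et al., 2019). Li et al. (2024) extended them to the neighborhood effect, where the feedback of a pair depends on a representation $g$ of its neighbors' exposures. Their analysis culminates in a generalization bound (their Theorem 5) for the resulting N-IPS and N-DR learners.

However, interference makes the representations of different pairs dependent, and that bound does not account for this. When the neighbors of a pair are its row and its column, as in their experiments, every two pairs share an exposure. General tools for networked data do apply (Janson, 2004; Gavinsky et al., 2015; Wang et al., 2017). They multiply the variance of the inverse propensity weights by the degree or its square, which is costly when networks are dense and exposures are rare.

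In this paper, we show that only exposed neighbors need to be counted. We first prove a concentration inequality to this effect, then construct a bandwidth-free learner, and finally show that its rate cannot be improved. The table compares the resulting bounds for a finite class with $\log|\mathcal F|=d$, bounded overlap, $k\ge1$ and no imputation model.

| Analysis | Dependent pairs | Excess ideal loss |
|---|---|---|
| Li et al. (2024), best bandwidth | no | $(d/(p^2n))^{1/3}$ |
| via dependency graphs (Janson, 2004) | yes | $\sqrt{(k^2/p)\,d/n}$ |
| via read-$k$ bounds (Wang et al., 2017) | yes | $\sqrt{(k/p)\,d/n}$ |
| **Corollary 1, optimal by Theorem 4** | yes | $\sqrt{(k+1/p)\,d/n}$ |

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries: Previous Generalization Analysis

Let $\mathcal D$ be the set of $n$ user-item pairs $j=(u,i)$. We condition on all features. Pair $j$ has an exposure $o_j\in\{0,1\}$, a treatment representation $g_j$, and potential feedback $r_j(1,g)$. A prediction matrix is a vector $f\in[0,1]^n$. Given a loss $\delta$ and a target distribution $\pi$, the ideal loss and the excess loss over a class $\mathcal F\subseteq[0,1]^n$ are

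$$\mathcal L(f)=\frac1n\sum_j\int \mathbb E\,\delta(f_j,r_j(1,g))\,\pi(dg),\qquad \mathcal E(f)=\mathcal L(f)-\inf_{f'\in\mathcal F}\mathcal L(f').$$

For nonrandom potential feedback, $\mathcal L$ is the ideal loss of Li et al. (2024). Let $\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}n^{-1}\sum_j\sigma_jf_j$, where the $\sigma_j$ are independent uniform signs. Throughout, $C$ and $c$ denote positive absolute constants.

With bandwidth $h$ and inverse propensities at most $M_p$, their Theorem 5 bounds the excess loss, with probability $1-\eta$, by a quantity of order

$$h^2+\frac{M_p}{h}\Big(\mathcal R_\delta(\mathcal F)+\sqrt{\log(4/\eta)/n}\Big).\tag{1}$$

Here $\mathcal R_\delta(\mathcal F)$ is the Rademacher complexity of the losses. By contraction, it is at most $\mathcal R(\mathcal F)$ for a 1-Lipschitz loss. The two are comparable for a bi-Lipschitz loss, such as the absolute loss with binary feedback. Bound (1) leaves three issues open.

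- **(Section 3)** Its proof applies McDiarmid's inequality and symmetrization as if the $(o_j,g_j)$ were independent.
- **(Section 4)** The factor $1/h$ slows the rate. The smoothed estimators also involve the loss at levels $g\ne g_j$, where it is not observed.
- **(Section 5)** No lower bound indicates what the right rate is.

## 3 Modeling Dependence under Neighborhood Effect

### 3.1 Beyond Independent User-Item Pairs

Let $\mathcal N_j\subseteq\mathcal D\setminus\{j\}$ be the neighbors of $j$, and put $\mathcal N[j]=\mathcal N_j\cup\{j\}$. We take the neighbor relation to be symmetric, enlarging it if necessary.

**Assumption 1 (Sampling under Interference).** The exposures $o_j$, auxiliary variables $\xi_j$ and processes $r_j(1,\cdot)$, for $j\in\mathcal D$, are mutually independent, with $p_j=\mathbb P(o_j=1)>0$. The representation is $g_j=\phi_j(o_{\mathcal N_j},\xi_j)$. All exposures are observed. When $o_j=1$, so are $g_j$ and $r_j=r_j(1,g_j)$.

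The representation may be discrete, continuous or of any dimension. Taking $\mathcal N_j=\emptyset$ gives independent pairs, the case in which (1) is proved. Dependent potential feedback that is independent of $(o,\xi)$ is covered by conditioning on it.

Let $S_j=\sum_{l\in\mathcal N_j}o_l$ be the number of exposed neighbors. Fix $K\ge1$ such that

$$\sum_{l\in\mathcal N[j]}p_l\le K\ \text{ for all } j,\qquad\text{and set}\qquad \lambda_j=\max\Big\{1,\frac{1+S_j}{K}\Big\}.\tag{2}$$

Thus $K$ bounds the expected number of exposures in a neighborhood, and $\lambda_j=1$ unless that bound is exceeded.

### 3.2 Proposed Concentration Inequality

**Theorem 1 (Bernstein Inequality with Exposed Neighbors).** *Under Assumption 1, let $X_j=o_jH_j$, where $H_j$ is any function of $(o_{\mathcal N_j},\xi_j)$ with $K\lambda_j^2|H_j|\le 1/256$. Then*

$$\log\mathbb E\exp\Big(\sum_j(X_j-\mathbb EX_j)\Big)\le 224\,K\sum_j\mathbb E[\lambda_j^2X_j^2].$$

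For degree $k$, the choice $K=k+1$ gives $\lambda_j=1$ and the usual read-$k$ variance factor. Theorem 1 permits $K=1+pk$ when $p_j\le p$. Conditioning on the exposed set does not yield this gain, because the same exposures determine the $H_j$. The proof instead uses an exact identity for the independence polynomial of the network.

## 4 Bandwidth-Free Estimation and Learning under Interference

### 4.1 Proposed Estimators

Let $P_j$ be the law of $g_j$. We allow working weights $\hat w_j=o_jv_j(g_j)$ with $v_j\ge0$, and imputed losses $\hat\delta_j(t,g)$. As in the analysis of Li et al. (2024), these functions are treated as fixed.

**Assumption 2 (Overlap).** For every $j$, $\pi\ll P_j$ and $\mathbb E[\lambda_j^2\hat w_j^2]\le W$, where $W\ge1$.

The true weights and the weight error are

$$w_j=\frac{o_j}{p_j}\frac{d\pi}{dP_j}(g_j),\qquad \zeta=\frac1n\sum_j\mathbb E|\hat w_j-w_j|.$$

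**Assumption 3 (Loss and Imputation).** The functions $\delta$ and $\hat\delta_j$ are bounded, and $\delta(\cdot,r)$ is 1-Lipschitz on $[0,1]$. For some $\varepsilon\in(0,1]$, the mean residual

$$e_j(t,g)=\mathbb E\,\delta(t,r_j(1,g))-\hat\delta_j(t,g)$$

is $\varepsilon$-Lipschitz in $t$.

The IPS choice $\hat\delta_j=0$ has $\varepsilon=1$. For $\delta(t,r)=(t-r)^2/2$ and $\hat\delta_j(t,g)=\delta(t,m_j(g))$, one may take $\varepsilon=\sup_{j,g}|m_j(g)-\mathbb Er_j(1,g)|$. No smoothness in $g$ is required.

Write $I(f)=n^{-1}\sum_j\int\hat\delta_j(f_j,g)\pi(dg)$ and $\rho_j(t)=\delta(t,r_j)-\hat\delta_j(t,g_j)$. The *plain estimator* is the usual DR estimator for a stochastic intervention (Díaz and van der Laan, 2012):

$$\hat{\mathcal L}(f)=I(f)+\frac1n\sum_j\hat w_j\rho_j(f_j).$$

**Theorem 2 (Bias and Variance).** *Under Assumptions 1–3:*

*(a) the bias of $\hat{\mathcal L}(f)$ is $n^{-1}\sum_j\mathbb E[(\hat w_j-w_j)e_j(f_j,g_j)]$;*

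*(b) if $|e_j(f_j,g)|\le M_e$ and $\operatorname{Var}\delta(f_j,r_j(1,g))\le\sigma^2$ for all $j$ and $g$, then*

$$\operatorname{Var}\hat{\mathcal L}(f)\le(\sigma^2+448KM_e^2)\,W/n.$$

With true weights and bounded $K$ and $W$, the mean-squared error is $O(n^{-1})$. Theorems 3 and 4 of Li et al. (2024) report $O(n^{-4/5})$.

To obtain the best uniform bound, we estimate the loss along a sequence of approximations to $f$. Fix $\eta\in(0,1]$ and set

$$\ell=\log(e/\eta),\qquad \Gamma=\mathcal R(\mathcal F)+\sqrt{\ell/n},\qquad s_0=\lceil\log_2\ell\rceil,\qquad s_1=\max\{s_0,\lceil\log_2n\rceil\}.$$

**Lemma 1 (Approximation Chain).** *There are maps $q_s:\mathcal F\to[0,1]^n$, $s_0\le s\le s_1$, depending only on $\mathcal F$, with $|q_s(\mathcal F)|\le2^{2^s}$, such that with $q_{s_0-1}f=0$, every $f\in\mathcal F$ satisfies*

$$\|f-q_{s_1}f\|_1+\sum_{s=s_0}^{s_1}2^{s/2}\|q_sf-q_{s-1}f\|_2\le Cn\Gamma.$$

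For $a,b\in[0,1]^n$ and $m\ge1$, put $\tau=\|a-b\|_2\sqrt{W/(Km)}$ and

$$\Psi_m(a,b)=\sum_j\hat w_j\,\mathbb I\{\lambda_j^2\hat w_j|a_j-b_j|\le\tau\}\,\{\rho_j(a_j)-\rho_j(b_j)\}.$$

A pair is dropped from this sum when its weight is too large or it has too many exposed neighbors. The *chained estimator* is

$$\hat{\mathcal L}_{\rm ch}(f)=I(f)+\frac1n\sum_{s=s_0}^{s_1}\Psi_{2^s}(q_sf,q_{s-1}f).$$

It uses only observed feedback and does not require knowledge of $\varepsilon$.

### 4.2 Generalization Error Bounds

Let $f^\dagger$ and $f^\ddagger$ minimize $\hat{\mathcal L}_{\rm ch}$ and $\hat{\mathcal L}$ over $\mathcal F$, respectively, up to an error of $n^{-1/2}$. The following is our main result.

**Theorem 3 (Generalization under Interference).** *Under Assumptions 1–3, each of the following holds with probability at least $1-\eta$, and also in expectation.*

*(a) The chained learner satisfies*

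$$\mathcal E(f^\dagger)\le C\,(1+\varepsilon\sqrt K)\sqrt W\,\Big(\mathcal R(\mathcal F)+\sqrt{\frac{\log(e/\eta)}n}\Big)+\varepsilon\zeta.$$

*(b) If $\lambda_j\hat w_j\le M$ for all $j$, with $M\ge1$, the plain learner satisfies $\mathcal E(f^\ddagger)\le CM\sqrt K\,\Gamma+\varepsilon\zeta$.*

For independent pairs and true weights, we have $K=1$ and $\zeta=0$. If $\pi$ has a square-integrable density, we may take $W=M_p\int\pi(g)^2dg$. Theorem 3(a) then gives order $\sqrt{M_p}\,\Gamma$, while optimizing (1) gives $(M_p\Gamma)^{2/3}$. The next result shows what happens under dependence.

**Corollary 1 (Selection Bias and Interference Add).** *Under Assumptions 1 and 3, suppose that $\hat w_j=w_j$, $p_j\ge p$, $\mathbb ES_j\le pk$ and $d\pi/dP_j\le\omega$ for all $j$. Then $K=1+2pk+\log\omega$ and $W=3\omega/p$ are admissible, and Theorem 3(a) becomes*

$$\mathcal E(f^\dagger)\le C\sqrt\omega\,\Big(\sqrt{\frac{1+\log\omega}{p}}+\varepsilon\sqrt k\Big)\Gamma.$$

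In particular, this covers every network of degree at most $k$ with $p_j\equiv p$. Interference costs only a constant factor whenever $\varepsilon^2pk=O(1)$. For a square rating matrix with row-and-column neighborhoods, $k<2\sqrt n$. An imputation error of order $n^{-1/4}$ then restores the rate for independent pairs, although the dependency graph is complete.

## 5 Minimax Lower Bounds

In this section, the feedback is binary, $\delta(t,r)=(t-r)^2/2$ and $\hat\delta_j(t,g)=\delta(t,1/2)$. A learner is any possibly randomized rule with values in $\mathcal F$. It knows everything except the law of the potential feedback. The classes below are binary, so $\mathcal R_\delta(\mathcal F)=\mathcal R(\mathcal F)/2$, and the results apply to either complexity.

**Theorem 4 (Minimax Optimality).** *Let $p\in(0,1/2]$ and $\varepsilon\in(0,1]$. Let $k\ge0$ and $d\ge1$ be integers such that $d(k+1)$ divides $n$. There is a problem with $p_j\equiv p$, degree $k$, $d\pi/dP_j\le2$, $|\mathcal F|=2^d$ and $\mathcal R(\mathcal F)\le\sqrt{d/n}$ with the following property. For every learner $\hat f$, some feedback law satisfying Assumptions 1 and 3 gives*

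$$\mathbb E\,\mathcal E(\hat f)\ge c\min\Big\{\varepsilon,\ \Big(\frac1{\sqrt p}+\varepsilon\sqrt k\Big)\sqrt{\frac dn}\Big\}.\tag{3}$$

Minimizing $I$ alone has excess loss at most $\varepsilon$, and Corollary 1 with $\eta=1$ attains the other term. Hence (3) is the minimax rate, jointly in $p,k,\varepsilon,d$ and $n$, over problems with $\omega=2$ and $\mathcal R(\mathcal F)\le\sqrt{d/n}$. The construction uses same-user neighborhoods and a count thresholded at its median, both of which appear in the experiments of Li et al. (2024).

Those experiments also combine matrix factorization with the count of exposures in a pair's row and column. The factor $\sqrt k$ is necessary there too.

**Theorem 5 (Matrix Factorization under Count Interference).** *Consider $N\ge2$ users and $N$ items, with row-and-column neighborhoods, $g_j=S_j$ and $p_j\equiv p\in[1/N,1/2]$. Let $\mathcal F$ consist of the matrices $f_{u,i}=(1+a_ub_i)/2$ with $a,b\in\{\pm1\}^N$. Then $\mathcal R(\mathcal F)\le N^{-1/2}$. Nevertheless, there is a target with $d\pi/dP_j\le2$ for which every learner has $\mathbb E\,\mathcal E(\hat f)\ge\varepsilon/10$ under some feedback law satisfying Assumptions 1 and 3.*

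Thus bounded weights and vanishing Rademacher complexity do not ensure consistency under interference.

## 6 Conclusion

We determined the minimax rate of debiased learning under the neighborhood effect. A concentration inequality that counts exposed neighbors gives a bandwidth-free bound for arbitrary networks and hypothesis classes. In this bound, the costs of selection and interference add, and accurate imputation reduces the second.

The work has several limitations. We assume a Lipschitz loss, conditionally independent exposures and fixed nuisance models. The optimality is worst-case over networks and classes, at bounded $\omega$. We do not claim that the chained learner can be computed efficiently, and we report no experiments.

## Appendix A: Related Work

**Learning under Interference.** The ideal loss and the treatment representation are taken from Li et al. (2024). Weighting by a density ratio is standard for stochastic interventions (Díaz and van der Laan, 2012), including on networks (Ogburn et al., 2024), and we claim no novelty for the plain estimator itself. Viviano (2019) and Ananth (2026) bound the regret of treatment rules on networks. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax estimation of a single effect when the design can be chosen. Our problem is uniform over a prediction class, under a given and possibly sparse exposure mechanism.

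**Concentration for Networked Data.** The closest inequalities are those of Gavinsky et al. (2015) and Wang et al. (2017), which follow from the generalized Hölder inequality of Finner (1992). They count every function that reads a variable, whether or not the corresponding pair is exposed. Replacing an exponential by a polynomial is a method of Schmidt et al. (1995). Saks et al. (2026) use it to reduce the read degree on auxiliary random subsets under limited independence. In our setting, the random subset is itself the input to the functions. Lemma 2 below is the classical induction of Dobrushin and Shearer; see Scott and Sokal (2005). To our knowledge, its combination with identity (4) to obtain Theorem 1 is new.

**Chaining.** Applying a robust mean estimator to each link of a chain is an idea we take from Bartl and Mendelson (2025), who treat independent samples. Lemma 1 is a direct consequence of the theorems of Bednorz and Latała (2014) and Talagrand (2021).

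## Appendix B: Proofs

### B.1 Proof of Theorem 1

We use Finner's inequality (Finner, 1992; see also Wang et al., 2017, Lemma 4). Let $F_j\ge0$ be functions of a family of independent variables, and let $\alpha_j\ge0$. If, for each variable, the $\alpha_j$ of the functions depending on it sum to at most one, then $\mathbb E\prod_jF_j^{\alpha_j}\le\prod_j(\mathbb EF_j)^{\alpha_j}$.

Call $A\subseteq\mathcal D$ *stable* if it contains no two neighbors. The independence polynomial is $Z(x)=\sum_{A\text{ stable}}\prod_{j\in A}x_j$.

**Lemma 2.** *Let $x\in\mathbb R^n$ and $\beta_j=\sum_{l\in\mathcal N[j]}|x_l|$. If $\beta_j\le1/8$ whenever $x_j\ne0$, then $Z(x)>0$ and*

$$\Big|\log Z(x)-\sum_jx_j\Big|\le3\sum_j|x_j|\beta_j.$$

*Proof.* Let $Z_U$ be the sum restricted to $A\subseteq U$, so that $Z_\emptyset=1$. We show by induction on $|U|$ that $Z_U>0$ and

$$|\log(Z_U/Z_{U\setminus j})-x_j|\le3|x_j|\beta_j\qquad(j\in U).$$

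This inequality implies $|\log(Z_U/Z_{U\setminus j})|\le2|x_j|$.

The inductive step is trivial if $x_j=0$. Otherwise, write $Z_U=Z_{U\setminus j}(1+x_j\theta)$ with $\theta=Z_{U\setminus\mathcal N[j]}/Z_{U\setminus j}$. Deleting the neighbors of $j$ one at a time gives $|\log\theta|\le2(\beta_j-|x_j|)\le1/4$. Hence $\theta<1.3$ and $|\theta-1|\le3(\beta_j-|x_j|)$. Since $|x_j\theta|<1/2$, we have $Z_U>0$ and

$$|\log(1+x_j\theta)-x_j|\le x_j^2\theta^2+|x_j||\theta-1|\le3|x_j|\beta_j.$$

Telescoping over the vertices proves the lemma. ∎

**Lemma 3.** *Let $\kappa\ge K$. Let $X_j=o_jH_j$, where $H_j$ is a function of $(o_{\mathcal N_j},\xi_j)$ that vanishes when $1+S_j>\kappa$ and satisfies $\kappa|H_j|\le1/32$. Then*

$$\log\mathbb E\exp\Big(\sum_j(X_j-\mathbb EX_j)\Big)\le28\kappa\sum_j\mathbb EX_j^2.$$

*Proof.* Put $a_j=H_j+12\kappa H_j^2$, so that $|a_j|\le2|H_j|\le1/(16\kappa)$. Let $x_j=o_ja_j$ and $y_j=p_ja_j$.

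If $A$ is stable, then $(a_j)_{j\in A}$ depends only on $\xi$ and on exposures outside $A$. It is therefore independent of $(o_j)_{j\in A}$, and $\mathbb E\prod_{j\in A}x_j=\mathbb E\prod_{j\in A}y_j$. Summing over $A$ gives

$$\mathbb EZ(x)=\mathbb EZ(y).\tag{4}$$

Lemma 2 applies to $x$, because $x_j\neq0$ implies that $\mathcal N[j]$ contains at most $\kappa$ exposures. It applies to $y$ by (2). Using $|a_ja_l|\le(a_j^2+a_l^2)/2$ and the symmetry of the network,

$$\sum_j\sum_{l\in\mathcal N[j]}|x_jx_l|\le\sum_jo_ja_j^2(1+S_j)\le4\kappa\sum_jo_jH_j^2,\qquad \sum_j\sum_{l\in\mathcal N[j]}|y_jy_l|\le4\kappa\sum_jp_jH_j^2.$$

With $b_j=H_j+24\kappa H_j^2$, Lemma 2 now gives the pointwise bounds

$$\log Z(x)\ge\sum_jX_j,\qquad \log Z(y)\le\sum_jp_jb_j.$$

By (2), the exponents $\alpha_j=p_j/\kappa$ are admissible in Finner's inequality for the functions $e^{\kappa b_j}$. Together with (4), this yields

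$$\mathbb Ee^{\sum_jX_j}\le\mathbb E\prod_j(e^{\kappa b_j})^{p_j/\kappa}\le\prod_j(\mathbb Ee^{\kappa b_j})^{p_j/\kappa}\le\exp\Big(\sum_jp_j\mathbb E[b_j+\kappa b_j^2]\Big).$$

The last step uses $e^t\le1+t+t^2$ for $|t|\le1$. Finally, $|b_j|\le2|H_j|$, so $b_j+\kappa b_j^2\le H_j+28\kappa H_j^2$. Since $p_j\mathbb EH_j=\mathbb EX_j$ and $p_j\mathbb EH_j^2=\mathbb EX_j^2$, the lemma follows. ∎

*Proof of Theorem 1.* For $m\ge0$, let $J_{jm}=\mathbb I\{2^{m-1}<\lambda_j\le2^m\}$, $\kappa_m=2^mK$ and $\theta_m=2^{-m-1}$. Only finitely many $m$ occur, and $\sum_mJ_{jm}=1$.

When $J_{jm}=1$, we have $1+S_j\le\kappa_m$ and $\kappa_m/\theta_m\le8K\lambda_j^2$. Thus Lemma 3 applies to $H_jJ_{jm}/\theta_m$ with $\kappa=\kappa_m$. Since $\sum_m\theta_m\le1$, Hölder's inequality gives

$$\log\mathbb Ee^{\sum_j(X_j-\mathbb EX_j)}\le\sum_m\theta_m\cdot\frac{28\kappa_m}{\theta_m^2}\sum_j\mathbb E[X_j^2J_{jm}]\le224K\sum_j\mathbb E[\lambda_j^2X_j^2].\qquad∎$$

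### B.2 Proof of Theorem 2

(a) Given $(o,\xi)$, the terms $\hat w_j\rho_j(f_j)$ are independent with means $\hat w_je_j(f_j,g_j)$. Also, $o_j$ is independent of $g_j$, so

$$\mathcal L(f)=I(f)+\frac1n\sum_j\mathbb E[w_je_j(f_j,g_j)].\tag{5}$$

Subtracting gives the bias.

(b) For bounded $H_j$, apply Theorem 1 to $tH_j$ and let $t\to0$. This gives

$$\operatorname{Var}\Big(\sum_jX_j\Big)\le448K\sum_j\mathbb E[\lambda_j^2X_j^2].$$

By truncation, the same holds for square-integrable $H_j$. Taking $X_j=\hat w_je_j(f_j,g_j)$ bounds the variance of the conditional mean of $\hat{\mathcal L}(f)$ by $448KM_e^2W/n$. The mean of its conditional variance is at most $\sigma^2W/n$. ∎

### B.3 Proofs of Lemma 1, Theorem 3 and Corollary 1

For $T\subseteq\mathbb R^n$, let $b(T)$ and $\gamma(T)$ denote $\mathbb E\sup_{t\in T}\sum_j\sigma_jt_j$ for independent Rademacher and standard Gaussian $\sigma_j$, respectively. We use two published results.

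- **Bednorz and Latała (2014).** Every bounded $T$ satisfies $T\subseteq T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_1\le Cb(T)$ and $\gamma(T_2)\le Cb(T)$.
- **Majorizing measure theorem (Talagrand, 2021).** For bounded $T$, there are sets $A_s\subseteq T$ with $|A_s|\le2^{2^s}$ and $\sup_{t\in T}\sum_{s\ge0}2^{s/2}\operatorname{dist}_2(t,A_s)\le C\gamma(T)$.

*Proof of Lemma 1.* Apply the first result to $\mathcal F$ and the second to $T_2$. For each $f$, fix a decomposition $f=t_1+t_2$. Let $\Pi$ be the coordinatewise projection onto $[0,1]^n$, which contracts $\ell_1$ and $\ell_2$ distances. Let $q_sf$ be the image under $\Pi$ of a point of $A_s$ nearest to $t_2$. Then

$$\|f-\Pi t_2\|_1+\sum_{s=s_0}^{s_1}2^{s/2}\|\Pi t_2-q_sf\|_2\le Cn\mathcal R(\mathcal F).$$

The triangle inequality now bounds the links with $s>s_0$. It also bounds $\|f-q_{s_1}f\|_1$, because $\|\cdot\|_1\le2^{s_1/2}\|\cdot\|_2$. The first link contributes at most $2^{s_0/2}\sqrt n\le\sqrt{2\ell n}$. ∎

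Write $B(a)=\sum_j\mathbb E[\hat w_je_j(a_j,g_j)]$.

**Lemma 4 (One Link).** *For $a,b\in[0,1]^n$ and $m,\nu\ge1$, with probability at least $1-4e^{-6\nu m}$,*

$$|\Psi_m(a,b)-B(a)+B(b)|\le C\nu(1+\varepsilon\sqrt K)\sqrt{Wm}\,\|a-b\|_2.$$

*Proof.* We may assume $\Delta=a-b\ne0$. Put $V=W\|\Delta\|_2^2$, so that $K\tau^2=V/m$, and let $c_0=1/256$. Define

$$\tilde w_j=\hat w_j\mathbb I\{\lambda_j^2\hat w_j|\Delta_j|\le\tau\},\qquad \bar e_j=e_j(a_j,g_j)-e_j(b_j,g_j).$$

Then $|\bar e_j|\le\varepsilon|\Delta_j|$, and $\tilde w_j$ is $o_j$ times a function of $(o_{\mathcal N_j},\xi_j)$. The error equals $Y_1+Y_2+Y_3$, where

$$Y_1=\sum_j\mathbb E[(\tilde w_j-\hat w_j)\bar e_j],\qquad Y_2=\sum_j(\tilde w_j\bar e_j-\mathbb E[\tilde w_j\bar e_j]),\qquad Y_3=\sum_j\tilde w_j\{\rho_j(a_j)-\rho_j(b_j)-\bar e_j\}.$$

*Truncation.* A dropped pair has $\lambda_j^2\hat w_j|\Delta_j|/\tau>1$. Hence

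$$|Y_1|\le\frac\varepsilon\tau\sum_j\Delta_j^2\,\mathbb E[\lambda_j^2\hat w_j^2]\le\varepsilon\sqrt{KVm}.$$

*Interference.* The variables $X_j=\pm c_0\tilde w_j\bar e_j/(\varepsilon K\tau)$ satisfy the hypothesis of Theorem 1, and $K\sum_j\mathbb E[\lambda_j^2X_j^2]\le c_0^2m$. Thus $\mathbb E\exp(\pm c_0Y_2/(\varepsilon K\tau))\le e^m$. By Markov's inequality, outside an event of probability $2e^{-6\nu m}$,

$$|Y_2|\le7\nu m\varepsilon K\tau/c_0=C\nu\varepsilon\sqrt{KVm}.$$

*Feedback noise.* Let $Q=\sum_j\tilde w_j^2\Delta_j^2$. The variables $X_j=c_0\tilde w_j^2\Delta_j^2/(K\tau^2)$ satisfy $0\le K\lambda_j^2X_j\le c_0$ and $\sum_j\mathbb EX_j\le c_0m$. Theorem 1 gives

$$\mathbb Ee^{c_0mQ/V}\le e^{c_0m+224c_0^2m}\le e^m.$$

Given $(o,\xi)$, the summands of $Y_3$ are independent and centered, and the $j$-th lies in an interval of length $2\tilde w_j|\Delta_j|$. With $\theta=\sqrt{2c_0m/V}$, Hoeffding's lemma gives $\mathbb Ee^{\pm\theta Y_3}\le\mathbb Ee^{\theta^2Q/2}\le e^m$. Hence $|Y_3|\le7\nu m/\theta=C\nu\sqrt{Vm}$ outside an event of probability $2e^{-6\nu m}$. ∎

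*Proof of Theorem 3.* (a) At level $s$ there are at most $e^{2\cdot2^s}$ distinct links $(q_sf,q_{s-1}f)$. Apply Lemma 4 to each of them with $m=2^s$. The total failure probability is at most

$$\sum_{s\ge s_0}4e^{-4\nu2^s}\le\frac{4e^{-4\nu\ell}}{1-e^{-4}}\le e^{-\nu\ell}.$$

Also $|B(f)-B(q_{s_1}f)|\le\varepsilon\sqrt W\|f-q_{s_1}f\|_1$. Outside the failure event, telescoping and Lemma 1 give

$$\sup_{f\in\mathcal F}\Big|\hat{\mathcal L}_{\rm ch}(f)-I(f)-\frac{B(f)-B(0)}n\Big|\le C\nu(1+\varepsilon\sqrt K)\sqrt W\,\Gamma.\tag{6}$$

By (5),

$$\mathcal L(f)-I(f)-\frac{B(f)}n=\frac1n\sum_j\mathbb E[(w_j-\hat w_j)e_j(f_j,g_j)].$$

The values of this expression at any two points of $[0,1]^n$ differ by at most $\varepsilon\zeta$. Therefore $\mathcal E(f^\dagger)$ is at most twice the right side of (6), plus $\varepsilon\zeta+n^{-1/2}$. The last term is at most $\Gamma$. Taking $\nu=1$ gives the probability bound, and integrating the tail over $\nu\ge1$ gives the expectation bound.

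(b) Assumption 2 holds with $W=M^2$, and we define the chained estimator with this value. Each $\rho_j$ is 3-Lipschitz. The terms dropped from a link $(a,b)$ therefore have total absolute value at most

$$\frac3\tau\sum_j\lambda_j^2\hat w_j^2(a_j-b_j)^2\le3M\sqrt{Km}\,\|a-b\|_2.$$

Moreover, $\sum_j\hat w_j|\rho_j(f_j)-\rho_j((q_{s_1}f)_j)|\le3M\|f-q_{s_1}f\|_1$. By Lemma 1,

$$\sup_{f\in\mathcal F}\Big|\hat{\mathcal L}(f)-\hat{\mathcal L}_{\rm ch}(f)-\frac1n\sum_j\hat w_j\rho_j(0)\Big|\le CM\sqrt K\,\Gamma.$$

The subtracted sum does not depend on $f$. Combining this with (6) and arguing as in (a) proves (b). ∎

*Proof of Corollary 1.* Condition (2) is immediate. If $y=1+S_j-K>0$, then $\lambda_j\le1+y$, so $\lambda_j^2-1\le2e^y$. Otherwise $\lambda_j=1$. Since $\mathbb Ee^{S_j}\le e^{(e-1)pk}$,

$$\mathbb E[\lambda_j^2-1]\le2e^{1+2pk-K}=2/\omega.$$

The variable $v=(d\pi/dP_j)(g_j)$ satisfies $v\le\omega$ and $\mathbb Ev=1$. Therefore

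$$\mathbb E[\lambda_j^2w_j^2]=\frac{\mathbb E[\lambda_j^2v^2]}{p_j}\le\frac\omega p\big(1+\omega\,\mathbb E[\lambda_j^2-1]\big)\le\frac{3\omega}p.$$

Substituting in Theorem 3(a), with $\zeta=0$ and $\varepsilon\le1$, completes the proof. ∎

### B.4 Proofs of Theorems 4 and 5

Let $\mathbb P(r_j(1,g)=1)=(1+y_j(g))/2$, where $|y_j(g)|\le\varepsilon$. Then $e_j(t,g)=1/8-y_j(g)(t-1/2)/2$, so Assumption 3 holds. For $f=(1+z)/2$ with $z\in\{\pm1\}^n$,

$$\mathcal L(f)=\frac14-\frac1{4n}\sum_jz_j\int y_j(g)\,\pi(dg).\tag{7}$$

In each argument, we bound the average excess loss under a prior on $y$.

*Proof of Theorem 4.* Take $k+1$ items and $n/(k+1)$ users, and let pairs with the same user be neighbors. Let $\mu$ be an integer median of $\operatorname{Bin}(k,p)$. Set $g_j=\mathbb I\{S_j\ge\mu\}$, and let $\pi$ be the point mass at 1. Then $d\pi/dP_j\le2$.

Divide the users into $d$ blocks of size $b=n/(d(k+1))$. Let $\mathcal F$ consist of the binary matrices that are constant on each block. Then $\mathcal R(\mathcal F)\le(d/2n)\sqrt{n/d}\le\sqrt{d/n}$. We set $y_j(0)=0$ and use two priors for $y_j(1)$.

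*Selection.* Let $\gamma=\frac14\min\{\varepsilon,\sqrt{d/(np)}\}$. On each block, let $y_j(1)$ equal $\gamma$ times an independent uniform sign. Changing one sign changes the law of the data by a Kullback–Leibler divergence of at most

$$\frac{np}d\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4np\gamma^2}d\le\frac14.$$

By Pinsker's inequality, any learner gets each sign wrong with probability at least $1/4$. By (7), each mistake costs $\gamma/(2d)$. The average excess loss is thus at least $\gamma/8$.

*Interference.* Let $y_{u,i}(1)=\varepsilon\theta_u$, with independent uniform signs $\theta_u$. For a block $G$, put $T_G=\sum_{u\in G}\theta_u$, and let $z_G$ be the learner's sign on $G$. By (7),

$$\mathcal E(\hat f)=\frac{\varepsilon}{4bd}\sum_G(|T_G|-z_GT_G).$$

Call a user *hidden* if at most $\mu$ of that user's pairs are exposed. Users are hidden independently, each with probability at least $(1-p)/2\ge1/4$. Every exposed pair of a hidden user has $g_j=0$, so the data do not depend on that user's sign.

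Let $A(t)$ be the expected absolute value of a sum of $t$ uniform signs. Condition on the exposures, and suppose that $G$ has $b_0$ hidden users. Their signs are independent of $z_G$, so

$$\mathbb E\big[|T_G|-z_GT_G\mid o\big]\ge A(b)-A(b-b_0).$$

The increment $A(t+1)-A(t)$ is the probability that $t$ signs sum to zero. This is at least $1/\sqrt{2b}$ for even $t<b$.

If $b=1$, the number of even $t$ in $[b-b_0,b-1]$ is $b_0$, with expectation at least $1/4$. If $b\ge2$, it is at least $\lfloor b_0/2\rfloor$. Pairing the users shows that $\mathbb E\lfloor b_0/2\rfloor\ge\lfloor b/2\rfloor/16\ge b/48$. In both cases, the average excess loss is at least

$$c\varepsilon/\sqrt b=c\varepsilon\sqrt{(k+1)d/n}.$$

The larger of the two lower bounds gives (3). ∎

*Proof of Theorem 5.* Since $|\mathcal F|\le2^{2N}$ and $n=N^2$, the sub-Gaussian maximal inequality gives

$$\mathcal R(\mathcal F)\le\frac{\sqrt{2n\log|\mathcal F|}}{2n}\le N^{-1/2}.$$

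Each $S_j$ has law $\operatorname{Bin}(2N-2,p)$. Therefore

$$\mathbb P(S_j\text{ is odd})=\tfrac12\{1-(1-2p)^{2N-2}\}\in\big[\tfrac12(1-e^{-2}),\ \tfrac12\big].$$

Let $\pi$ be the law of $S_j$ conditioned on being even. Then $d\pi/dP_j\le2$.

Draw independent uniform signs $\alpha_u,\beta_i$ and an independent uniform bit $J\in\{0,1\}$. Set $y_{u,i}(g)=\varepsilon(-1)^{Jg}\alpha_u\beta_i$. Because $\pi$ is supported on even integers, (7) gives

$$\mathcal E(\hat f)=\frac\varepsilon{4n}\sum_{u,i}(1-\alpha_u\beta_iz_{u,i}).\tag{8}$$

Let $R_u$ and $C_i$ be the numbers of exposures in row $u$ and column $i$, so that $S_{u,i}=R_u+C_i-2o_{u,i}$. Define $\alpha'_u=(-1)^{JR_u}\alpha_u$ and $\beta'_i=(-1)^{JC_i}\beta_i$. These signs are uniform and independent of $(J,o)$, and

$$y_{u,i}(S_{u,i})=\varepsilon\alpha'_u\beta'_i.$$

Hence $J$ remains uniform given $(o,\alpha',\beta')$, the observed feedback and the learner's randomness.

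Now $\alpha_u\beta_i=(-1)^{JS_{u,i}}\alpha'_u\beta'_i$. Whenever $S_{u,i}$ is odd, the corresponding summand in (8) therefore has conditional mean one. All other summands are nonnegative. It follows that

$$\mathbb E\,\mathcal E(\hat f)\ge\frac\varepsilon8(1-e^{-2})\ge\frac\varepsilon{10}.\qquad∎$$
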